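\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Competitive Age-Energy Trade-off with Wake-up Control under Arbitrary Status Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status update server that sleeps to save energy must decide both when to fall asleep and when to wake up. We study these decisions for arbitrary update times. The cost is energy plus a nondecreasing penalty on age-of-synchronization (AoS), and the benchmark knows all updates in advance. Deliveries and wake-ups are instantaneous, and a sleeping server observes arrivals. For any number of sources, one sleep state and no energy per delivery, we prove that the optimal worst-case ratio is $2$ for deterministic policies and $e/(e-1)$ for randomized ones. For a single source, a threshold policy attains the optimal deterministic worst-case ratio $2$ with any delivery energy and any number of sleep states. For many sources with individual delivery energies, convex penalties and one sleep state, we achieve ratio $4$ and prove a deterministic lower bound of $2.32$.
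\end{abstract}

\section{Introduction}
In a status update system, the monitor should agree with the source for as much of the time as possible. Age-of-information (AoI) \cite{AoI} measures how old the monitor's copy is. Age-of-synchronization (AoS) \cite{AoS} measures how long the copy has been out of date, so it stays at zero while the source does not change. This makes AoS a natural metric for alarms, caches and replicated data. In these applications, updates often come in bursts and a reliable traffic model is hard to obtain.

Meanwhile, a server that stays awake between updates wastes energy, and one that sleeps must pay to wake up. Huang and Gong \cite{HG} derived the average AoS and power of three wake-up policies for a Poisson source, and observed that N-policy gives the best trade-off of the three. The analysis was extended to several sources in \cite{GH}, and sleep-wake servers were studied under AoI in \cite{Xu}. These works treat given policy families under given statistics. They do not determine how close a policy can come to the best possible trade-off when the statistics are unknown.

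Competitive analysis addresses this question, and it has been applied to AoI and transmission energy in \cite{TH,SV}. Each of the server's two decisions is well understood on its own. If requests must be served at once, choosing when to sleep is the ski-rental problem, with optimal deterministic ratio $2$ and randomized ratio $e/(e-1)$ \cite{KMMO}. Ratio $2$ extends to several sleep states \cite{ISG}. If the server cannot stay awake, choosing when to wake is the TCP acknowledgment problem, which has the same two optimal ratios \cite{DGS,Seiden,KKR}. With an additional cost for each source served, one obtains the joint replenishment problem, for which \cite{BKLMS} gives ratio $3$ and \cite{BBCJS} a lower bound of $2.754$ under additive delays.

Less is known when idling and waiting interact. Lam et al.\ \cite{Lam} gave competitive algorithms for flow time plus energy with a sleep state. Sehati and Ghaderi \cite{SG} obtained ratio $4$ for trading the delay of bundled requests against the on-time of a radio. Their objectives differ from ours, and we know of no earlier competitive guarantee for AoS with wake-up control.

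In this paper, we show that in two broad settings the two decisions together have the same worst-case ratio as either one alone. Table~\ref{tab:main} lists the results. The first row comes from an exact equivalence: the option of staying awake amounts to clipping the penalty rate at the idle power. The second row covers the busy, idle, sleep and wake-up energies of \cite{HG}. The third shows that ratio $2$ fails when several sources and delivery energy are both present, although a constant ratio remains possible. We first describe the model and three policies. Then we prove the upper and lower bounds. Finally, we compare with N-policy for a Poisson source.

\begin{table}[htbp]
\renewcommand\arraystretch{1.2}
\centering
\caption{Optimal Worst-Case Ratios with Instantaneous Deliveries and Wake-ups}
\label{tab:main}
\begin{tabular}{|c|c|c|c|}
\hline
Sources & Sleep & Delivery & Deterministic ratio\\
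 & states & energy & \\
\hline
any & one & zero & $2$ (randomized: $\frac{e}{e-1}$)\\
\hline
one & any & any & $2$\\
\hline
any & one & any & in $[2.32,4]$ (convex penalties)\\
\hline
\end{tabular}
\end{table}

\section{System Model}
We consider $M$ sources, one server and one monitor. An \emph{input} is a finite set of source updates at arbitrary positive times. The server learns of each update when it occurs, even while asleep, as N-policy also requires. A \emph{delivery} of source $i$ at time $t$ transfers all its updates up to and including $t$.

\begin{definition}
\emph{Source $i$ is desynchronized at time $t$ if it has an undelivered update. Its AoS $\Delta_i(t)$ is then the time since the earliest such update. Otherwise $\Delta_i(t)=0$.}
\end{definition}

The server has $L\ge2$ states with powers $P=p_1>\dots>p_L=0$. State $1$ is \emph{awake}, and the others are sleep states. Moving to a deeper state is free. The only other transition is a \emph{wake-up} from state $\ell$ to state $1$, which costs energy $K_\ell$, where $0=K_1<\dots<K_L=K$. Deliveries are possible only in state $1$, and a delivery of source $i$ costs energy $c_i\ge0$. Transitions and deliveries take no time. A fixed wake-up time is discussed in Section~\ref{sec:lag}.

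The energies of \cite{HG}, with zero sleep power, correspond to $L=2$, $P=P_{\rm I}$, $K=\theta P_{\rm W}$ and $c_1=P_{\rm B}/\mu$. Here $P_{\rm I},P_{\rm W},P_{\rm B}$ are the idle, wake-up and busy powers, and $\theta$ and $1/\mu$ are the mean wake-up and service times.

A \emph{schedule} starts in state $L$, takes finitely many actions at positive times, and delivers every update. A \emph{session} is a maximal closed interval spent awake, possibly a single instant. The cost of a schedule is
\begin{equation}
J=\int_0^\infty\sum_{i=1}^M f_i(\Delta_i(t))\,dt+\text{total energy}.
\end{equation}
Each penalty $f_i$ is continuous, nondecreasing and not identically zero, with $f_i(0)=0$. We write $F_i(x)=\int_0^x f_i$. The linear penalty $f_i(x)=w_ix$ gives weighted AoS plus energy.

\subsection{Wake-up Policy}
We study one policy for each row of Table~\ref{tab:main}. None of them uses statistics of the sources.

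\begin{itemize}
\item \textit{\textbf{Clipping policy}} ($L=2$, all $c_i=0$): The server wakes when the penalty rate $\sum_if_i(\Delta_i(t))$ reaches $P$, and delivers every update at once while awake. It falls asleep at the times given by (\ref{eq:rule}) below. If it is still asleep at such a time, it wakes, delivers and sleeps again immediately.

\item \textit{\textbf{Threshold policy}} ($M=1$, source index omitted): Let
\begin{equation}\label{eq:g}
g(T)=c+\min_\ell\,(K_\ell+p_\ell T),
\end{equation}
and let $\ell(T)$ be the largest minimizer. Choose $x>0$ with
\begin{equation}\label{eq:x}
xf(x)=g(x).
\end{equation}
At time $s$ after a delivery, the server is in state $\ell(x+s)$ until an update arrives. It then keeps its current state until the AoS equals $x$, when it wakes if necessary and delivers. Before the first update it stays in state $L$.

\item \textit{\textbf{Round policy}} ($L=2$): Let $x_i$ be the smallest $x\ge0$ with $F_i(x)=c_i$. A desynchronized source is \emph{due} once its AoS reaches $x_i$. Before that, its \emph{residual} is $c_i-F_i(\Delta_i)$. Let $q(t)$ be the total penalty rate of the due sources.

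A round starts with the server asleep and a counter at zero. During sleep, the counter grows at rate $q(t)$. The server wakes as soon as $q(t)\ge P$. From then on it delivers each source as soon as it is due, and the counter grows at rate $P$.

When the counter reaches $K$, the server wakes if necessary and delivers the due sources. It lists the other desynchronized sources in order of due time, and delivers the longest prefix with total residual at most $2K$. It then falls asleep, and the round ends.
\end{itemize}

\section{Analysis with Competitive Ratio}
In this section, we first define the competitive ratio and prove the clipping equivalence. Then we analyze the three policies and give the lower bounds.

\subsection{Competitive Analysis Method}
\subsubsection{A Brief Introduction}
A policy is \emph{causal} if its actions up to and including time $t$ depend only on the updates up to $t$ and on its own random choices. All policies below are causal. Let $\OPT$ be the infimum of $J$ over all schedules for a given input.

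\begin{definition}
\emph{A policy is $\rho$-competitive if $\E[J]\le\rho\,\OPT$ for every fixed input.}
\end{definition}

This also controls time averages. Take any locally finite update process, independent of the policy's random choices, and any reference schedule. Truncate the input at time $T$, and complete the reference schedule by delivering all sources at $T$. The costs $J_T$ and $J_T^*$ of a $\rho$-competitive policy and of the reference on $[0,T]$ then satisfy
\[
\E[J_T]\le\rho\Big(\E[J^*_T]+K+\sum\nolimits_ic_i\Big).
\]
Hence average penalty plus average power is within a factor $\rho$ of that of any policy designed for the process.

\subsubsection{Clipping the AoS Penalty}
Let $L=2$ and all $c_i=0$. We may assume that an awake server delivers every update at once. For $s\le t$, let $a(s,t)$ be the penalty rate at time $t$ when exactly the updates up to $s$ have been delivered. It is nonincreasing in $s$, and continuous and nondecreasing in $t$. Define
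\[
\bar a(s,t)=\min\{a(s,t),P\}.
\]
A \emph{sleep sequence} $\mathbf s$ consists of times $0=s_0<s_1<\dots<s_N$, with $s_N$ no earlier than the last update. Its clipped cost at price $z$ is
\begin{equation}\label{eq:C}
C_z(\mathbf s)=zN+\sum_{j=1}^N\int_{s_{j-1}}^{s_j}\bar a(s_{j-1},t)\,dt .
\end{equation}

\begin{lemma}\label{lem:clip}
Every schedule whose sessions end at $s_1,\dots,s_N$ costs at least $C_K(\mathbf s)$. Equality holds if session $j$ starts at the first $t$ with $a(s_{j-1},t)\ge P$, or at $s_j$ if that is earlier.
\end{lemma}
\begin{IEEEproof}
In $(s_{j-1},s_j]$, the schedule pays at rate $a(s_{j-1},t)$ until it wakes, pays $K$ to wake, and then pays at rate $P$. Both rates are at least $\bar a(s_{j-1},t)$. Since $a$ is nondecreasing in $t$, the stated rule always pays the smaller one.
\end{IEEEproof}

The rule is causal whenever the sleep times are. Thus, in this setting, waking when the penalty rate reaches the idle power is without loss on every input, and so for every source distribution. What remains is an acknowledgment problem in which an acknowledgment is the act of \emph{falling asleep}.

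\subsection{Analysis of the Wake-up Policies}
\subsubsection{Clipping policy}
Acknowledgment with arbitrary monotone batch costs has no constant deterministic ratio \cite{BPU}. We therefore give a direct argument for (\ref{eq:C}), using that $\bar a$ is nonincreasing in $s$. The idea of mixing a one-parameter family of policies with an exponential density is due to Karlin, Kenyon and Randall \cite{KKR}.

Let $r_1<\dots<r_n$ be the distinct update times, and let $r_0=0$. Fix $z>0$. Set $W_0=0$ and
\begin{align*}
H_k(t)&=W_k+\int_{r_k}^t\bar a(r_k,\tau)\,d\tau, && t\ge r_k,\\
W_k&=z+\min_{l<k}H_l(r_k), && k\ge1 .
\end{align*}
Moving each sleep time back to the latest $r_k$ not exceeding it, and removing duplicates, does not increase (\ref{eq:C}). The recursion minimizes over the resulting sequences. Hence
\[
W_n=Q(z):=\min_{\mathbf s}C_z(\mathbf s),
\]
and $Q(K)=\OPT$ by Lemma~\ref{lem:clip}.

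Let $V(t)=\min_{k:r_k\le t}H_k(t)$, and let $\kappa(t)$ be the largest minimizer. Both are known at time $t$. They have the following properties.
\begin{itemize}
\item[-] $V$ is continuous and $\kappa(r_k)<k$ for $k\ge1$, because $H_k$ enters at height $z$ above the current minimum.
\item[-] $\kappa$ is nondecreasing, because $H_l-H_k$ is nondecreasing for $l<k$. By continuity of the $H_k$ and the choice of the largest minimizer, it is also right-continuous.
\item[-] $V'(t)=\bar a(r_{\kappa(t)},t)$ except at finitely many times.
\item[-] Eventually $\kappa(t)=n$ and $V(t)=W_n$, because $H_n$ is constant and every other $H_k$ tends to infinity.
\end{itemize}
As long as $s_{j-1}<r_n$, the policy next falls asleep at
\begin{equation}\label{eq:rule}
s_j=\min\{t:\ r_{\kappa(t)}>s_{j-1}\}.
\end{equation}
Each interval $(s_{j-1},s_j]$ contains an update, so this is a finite sleep sequence.

\begin{lemma}\label{lem:z}
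For the sequence (\ref{eq:rule}), the integrals in (\ref{eq:C}) sum to at most $Q(z)$. Moreover, $N$ is at most the number $\nu(z)$ of sleep times of some minimizer of $C_z$.
\end{lemma}
\begin{IEEEproof}
For $t\in[s_{j-1},s_j)$ we have $r_{\kappa(t)}\le s_{j-1}$, so $\bar a(s_{j-1},t)\le V'(t)$ almost everywhere. The integrals therefore sum to at most $V(\infty)-V(0)=Q(z)$.

Set $\nu_0=0$ and $\nu_k=1+\nu_{\kappa(r_k)}$. Then $\nu_n$ counts the sleep times of the minimizer found by the recursion. Since $\kappa(r_k)\le\kappa(r_{k+1})\le k$, induction shows that $\nu_k$ is nondecreasing. Let $k_j=\kappa(s_j)$. From $r_{k_j}>s_{j-1}$ we get $\kappa(r_{k_j})\ge k_{j-1}$, and hence $\nu_{k_j}\ge1+\nu_{k_{j-1}}$. Thus $N\le\nu_{k_N}\le\nu_n$.
\end{IEEEproof}

\begin{theorem}\label{th:clip}
Let $L=2$ and all $c_i=0$. For any number of sources, the clipping policy with $z=K$ is $2$-competitive. If $z$ is drawn once from $(0,K]$ with density $e^{z/K}/(K(e-1))$, it is $e/(e-1)$-competitive.
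\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:clip} and~\ref{lem:z} give $J\le Q(z)+K\nu(z)$. The first claim follows from $K\nu(K)\le Q(K)$.

The function $Q$ is a minimum of finitely many affine functions, so $\nu(z)=Q'(z)$ for all but finitely many $z$. Sleeping at every update time shows that $Q(0)=0$. Therefore
\begin{align*}
\E[J]&\le\int_0^K\frac{\big(Q(z)+KQ'(z)\big)e^{z/K}}{K(e-1)}\,dz\\
&=\frac{\big[e^{z/K}Q(z)\big]_0^K}{e-1}=\frac{e}{e-1}\,\OPT .
\end{align*}
\end{IEEEproof}

\subsubsection{Threshold policy}
With delivery energy or several sleep states, Lemma~\ref{lem:clip} no longer applies. The threshold policy instead uses the lower-envelope rule of \cite{ISG}, with its clock advanced by $x$.

The function $g$ in (\ref{eq:g}) is concave and nondecreasing, with right derivative $p_{\ell(T)}$ and $g(\infty)=K+c$. The ratio $g(T)/T$ is nonincreasing, is at least $P$ near zero, and tends to zero. Hence (\ref{eq:x}) has a positive solution. Put
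\[
\eta=f(x)=g(x)/x,\qquad\gamma=g(x)-F(x)\in[0,\eta x].
\]
Since $F$ is convex and nonnegative,
\begin{equation}\label{eq:tangent}
F(y)\ge\eta y-\min\{\eta y,\gamma\},\qquad y\ge0 .
\end{equation}
The function $\min\{\eta T,g(T)\}$ is concave, nondecreasing and $\eta$-Lipschitz, and it equals $g(T)$ for $T\ge x$. Thus, for $T\ge x$ and $S\ge0$,
\begin{equation}\label{eq:lip}
g(T)\le\eta T,\qquad g(T)\le g(S)+\eta(T-S)^+ .
\end{equation}

\begin{theorem}\label{th:thr}
For a single source, the threshold policy is $2$-competitive for any number of sleep states and any $c\ge0$.
\end{theorem}
\begin{IEEEproof}
Let $u_1<\dots<u_n$ be the updates at which the source becomes desynchronized under the policy. The deliveries occur at $u_j+x$. Put $T_j=u_{j+1}-u_j>x$ and $T_n=\infty$.

Between deliveries $j$ and $j+1$, the policy spends $g(T_j)-g(x)$ before the update. After the update it spends $p_{\ell(T_j)}x+K_{\ell(T_j)}+c\le g(T_j)$. The first delivery costs $g(\infty)$, and the energy after the last one is $g(\infty)-g(x)$. Each delivery is preceded by penalty $F(x)$. Hence
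\begin{equation}\label{eq:alg}
J\le2\sum_{j=1}^ng(T_j)-n\gamma .
\end{equation}

Now take any schedule, of cost $J^*$. Group $u_1,\dots,u_n$ by the time at which this schedule delivers them, and let these times be $t_1<\dots<t_m$. Let group $h$ have $n_h$ members, the first of which waits for time $y_h$. Put $S_h=t_{h+1}-t_h$ and $S_m=\infty$.

If $\ell$ is the deepest state visited between $t_h$ and $t_{h+1}$, the energy spent there, including the second delivery, is at least $c+K_\ell+p_\ell S_h\ge g(S_h)$. The energy through $t_1$ is at least $g(\infty)$. The waiting intervals of different groups are disjoint. Therefore
\begin{equation}\label{eq:ref}
J^*\ge\sum_{h=1}^m\big(g(S_h)+F(y_h)\big).
\end{equation}

Let $v_h=\min\{\eta y_h,\gamma\}$ and $v_{m+1}=\gamma$, and define
\[
d_h=\sum_{j\text{ in group }h}g(T_j)-g(S_h)-F(y_h).
\]
We claim that
\begin{equation}\label{eq:claim}
d_h\le(n_h\gamma+v_h-v_{h+1})/2 .
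\end{equation}
There are three cases.
\begin{itemize}
\item[-] \textit{$n_h\ge2$}: Here $y_h>x$, so $v_h=\gamma$ and the right side is at least $\gamma$. Let $u_l$ be the last member. By (\ref{eq:lip}), $g(T_l)\le g(S_h)+\eta(t_h-u_l)$, which is also true for $h=m$. Every other member has $g(T_j)\le\eta T_j$. Hence $d_h\le\eta y_h-F(y_h)\le\gamma$ by (\ref{eq:tangent}).
\item[-] \textit{$n_h=1$, $h<m$}: The member has $T_j=S_h+y_h-y_{h+1}$. By (\ref{eq:tangent}) and (\ref{eq:lip}),
\[
d_h\le v_h-\eta\min\{y_h,y_{h+1}\}\le(v_h-v_{h+1})^+ .
\]
This gives (\ref{eq:claim}), since $|v_h-v_{h+1}|\le\gamma$.
\item[-] \textit{$n_h=1$, $h=m$}: Here $d_h\le0$ and the right side is $v_m/2$.
\end{itemize}
Summing (\ref{eq:claim}) and using $v_1\le\gamma$ gives $\sum_hd_h\le n\gamma/2$. By (\ref{eq:ref}), $J^*\ge\sum_jg(T_j)-n\gamma/2$. With (\ref{eq:alg}), this gives $J\le2J^*$.
\end{IEEEproof}

For $L=2$ and $f(\Delta)=w\Delta$, the policy idles for at most $(K/P-x)^+$ while waiting for a new update, and
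\begin{equation}\label{eq:closed}
x=\min\left\{\sqrt{\frac{K+c}{w}},\ \frac{P+\sqrt{P^2+4wc}}{2w}\right\}.
\end{equation}

\subsubsection{Round policy}
With several sources and positive delivery energies, the server must also choose which sources to deliver. Serving items early under a budget is an idea from joint replenishment \cite{BKLMS,BBCJS}. Here the analysis must also allow the reference schedule to stay awake, and the penalty of a source is not a sum of fixed costs of its updates.

\begin{theorem}\label{th:round}
Let $L=2$ and let every $f_i$ be convex. The round policy is $4$-competitive for any number of sources and any $c_i\ge0$.
\end{theorem}
\begin{IEEEproof}
Every round delivers an update, and a due source eventually drives the counter to $K$. So the policy delivers all updates in finitely many rounds $(s_{j-1},s_j]$, $j=1,\dots,n$, where $s_0=0$.

An \emph{episode} of source $i$ is an interval $[u,t]$ from the update that desynchronizes it under the policy to its next delivery. Episodes of one source are disjoint. The \emph{value} of the episode is $v=F_i(\min\{t-u,x_i\})\le c_i$. Let $B$ be the sum of all values.

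Each round has one wake-up, and its counter records exactly the idle energy and the penalty of due sources. The remaining cost of an episode is $v+c_i=2v+(c_i-v)$. The terms $c_i-v$ are the residuals of early deliveries, which total at most $2K$ per round. Thus
\begin{equation}\label{eq:ralg}
J\le4Kn+2B .
\end{equation}

Fix a reference schedule of cost $J^*$. Let $Y_j$ be its wake-up and idle energy in round $j$, and let $D$ be its total penalty plus delivery energy. Then $J^*\ge D+\sum_jY_j$. Let $\alpha_j$ be the first time in $[s_{j-1},s_j]$ at which it is awake, or $\infty$ if there is none.

Call round $j$ \emph{inherited} if a source that the policy leaves desynchronized at $s_{j-1}$ becomes due at a time $\tau\le s_j$ with $\tau<\alpha_j$. Otherwise call it \emph{regular}. Let there be $n_1$ regular and $n_2$ inherited rounds. For a regular round, let $Z_j$ be the counter at time $\min\{\alpha_j,s_j\}$. For an inherited round, let $Z_j=0$. We prove
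\begin{subequations}\label{eq:three}
\begin{align}
\textstyle\sum_j(Y_j+Z_j)&\ge Kn_1,\label{eq:A}\\
D&\ge B+\textstyle\sum_jZ_j,\label{eq:B}\\
D&\ge2Kn_2+\textstyle\sum_jZ_j.\label{eq:D}
\end{align}
\end{subequations}
Together they give $2J^*\ge B+2Kn$, and the theorem follows from (\ref{eq:ralg}).

\textit{Proof of (\ref{eq:A}).} Let $\chi_j=1$ if the reference is awake at $s_j$, and $\chi_j=0$ otherwise. Since $\chi_0=0$, it suffices to show that
\[
Y_j+Z_j+K(\chi_{j-1}-\chi_j)
\]
is nonnegative in every round and at least $K$ in a regular round. It is nonnegative because a change from $0$ to $1$ needs a wake-up. For a regular round, we distinguish the values of $(\chi_{j-1},\chi_j)$.
\begin{itemize}
\item[-] $(1,0)$: The last term is $K$.
\item[-] $(1,1)$: The reference wakes in the round or stays awake throughout. The counter grows at rate at most $P$, so the round lasts at least $K/P$. Either way, $Y_j\ge K$.
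\item[-] $(0,0)$: The reference wakes in the round, or $Z_j=K$.
\item[-] $(0,1)$: The reference wakes at $\alpha_j$. It then wakes again, or stays awake until $s_j$ and pays $P(s_j-\alpha_j)\ge K-Z_j$. Either way, $Y_j+Z_j\ge2K$.
\end{itemize}

\textit{Proof of (\ref{eq:B}).} Write $\Delta_i$ and $\Delta_i^*$ for the AoS under the policy and the reference. If the reference delivers source $i$ during an episode, charge the value of the episode to that delivery. Otherwise $\Delta_i^*\ge\Delta_i$ throughout the episode. In that case, charge the value to the reference's penalty for source $i$, at rate $f_i(\Delta_i(t))$ while the source is not due.

We show that the remaining penalty covers the growth of the counter at each time $t<\min\{\alpha_j,s_j\}$ of a regular round. Every source that has been due in this round by time $t$ began that episode after $s_{j-1}$, and the reference has delivered nothing since $s_{j-1}$.

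If the policy is asleep at $t$, each due source therefore has $\Delta_i^*(t)\ge\Delta_i(t)$. It carries no other charge at $t$, so $q(t)$ is covered.

If the policy woke at $\omega\le t$, consider the sources that were due at $\omega$, with episodes starting at $u_i$. They satisfy $\sum_if_i(\omega-u_i)\ge P$, $\Delta_i^*(t)\ge t-u_i$ and $\Delta_i(t)\le t-\omega$. A convex function vanishing at zero is superadditive, so
\[
f_i(\Delta_i^*(t))\ge f_i(\omega-u_i)+f_i(\Delta_i(t)).
\]
After the episode charges, these sources leave a penalty rate of at least $P$, as required.

\textit{Proof of (\ref{eq:D}).} We have just covered $\sum_jZ_j$ by penalty incurred in regular rounds. Now discard the episode charges, and consider an inherited round $j$ with $\tau$ as in the definition. The list made at $s_{j-1}$ was not exhausted. Take its delivered prefix together with the next entry. These sources have total residual greater than $2K$, and their listed due times are at most $\tau$.

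Let $i$ be one of them, with episode starting at $u$. If the reference delivers it in $[u,s_{j-1}]$, charge its residual to that delivery. Otherwise the reference does not deliver it in $[u,\tau]$, because $\tau<\alpha_j$. The reference then pays penalty at least $F_i(x_i)-F_i(s_{j-1}-u)$ for it in round $j$, which equals the residual.

Each of these episodes ends before the list at $s_j$ is made, so it is used for only one round. A charged delivery lies inside the episode that charges it, so no delivery is charged twice. Summing over inherited rounds gives (\ref{eq:D}).
\end{IEEEproof}

\subsection{Lower Bounds}
The first two constructions below adapt the classical ones for acknowledgment \cite{DGS} and ski rental \cite{KMMO}. The third uses a stopping game in the spirit of \cite{BBCJS}.

\begin{theorem}\label{th:low}
Let $L=2$ and $c_1=0$.
\begin{enumerate}
\item[(a)] For any $K$, $P$ and $f_1$, no deterministic policy has ratio below $2$.
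\item[(b)] For $f_1(\Delta)=w\Delta$, no randomized policy has ratio below $\big(1-\frac{P^2}{2wK}\big)\frac e{e-1}$.
\item[(c)] Let $R\approx2.3247$ solve $R(R-1)(R-2)=1$. For every $\rho<R$, there is a two-source system with linear penalties and $c_2>0$ in which no deterministic policy is $\rho$-competitive.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix a deterministic policy, and update source $1$ at $u_1<u_2<\cdots$. Let $u_j+y_j$ be the first time at or after $u_j$ at which a session would end if no further update came. We may assume $y_j<\infty$, since otherwise the policy is not competitive.

Put $X_j=u_{j+1}-u_j$, with $X_j=\infty$ for the last update, and $G(y)=\int_0^y\min\{f_1,P\}$. During a period of length $\min\{y_j,X_j\}$ after $u_j$, the server is either awake or has not been awake since $u_j$. Charge each wake-up at the end of its session. The cost in $[u_j,u_{j+1})$ is then at least
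\begin{equation}\label{eq:stage}
G(\min\{y_j,X_j\})+K\,\mathbf 1\{y_j<X_j\}.
\end{equation}
For $f_1(\Delta)=w\Delta$, we have $G(y)\ge Py-P^2/(2w)$.

(a) Use $n$ updates with $X_j=y_j+\varepsilon$ for $j<n$. Then $J\ge nK+\sum_jG(y_j)$. Consider two sleep sequences, formed by the even-indexed and the odd-indexed updates, each completed by $u_n$. Together they have $n+1$ sleep times, and each gap contributes $G(X_j)$ to exactly one of them. By Lemma~\ref{lem:clip}, $2\,\OPT\le J+K+nP\varepsilon$. Since $J\ge nK$, the claim follows as $n\to\infty$ and $\varepsilon\to0$.

(b) Use the first $n$ points of a Poisson process of rate $P/K$, and condition on the policy's random choices. For $j<n$, $X_j$ is independent of $y_j$, and for every $y$,
\[
\E\big[P\min\{y,X_j\}+K\,\mathbf 1\{y<X_j\}\big]=K .
\]
Thus $\E[J]\ge(n-1)(K-P^2/(2w))$. A schedule that is awake at every update needs only $K+\sum_{j<n}\min\{K,PX_j\}$. The mean of this quantity is $K+(n-1)K(1-1/e)$. Let $n\to\infty$.

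(c) Take $K=P=1$, $c_2=R-2$, $f_1(\Delta)=w\Delta$ and $f_2(\Delta)=w'\Delta$. Update both sources at each $u_j$, with $X_j=y_j+\varepsilon$ and $\varepsilon\le1$. Call stage $j$ \emph{terminal} if $y_j\ge3$, or if $y_j\ge1/(R-1)$ and source $2$ is not delivered in $[u_j,u_j+y_j]$. Stop after the first terminal stage or after $n$ stages, whichever comes first. Let $m$ be the number of stages.

We apply (\ref{eq:stage}), omitting an error of $1/(2w)$ per stage. A nonterminal stage costs at least $R-1+y_j$ if source $2$ is delivered. Otherwise it costs at least $1+y_j$ with $y_j<1/(R-1)$. Both amounts are at least $R\min\{1,y_j\}$. A terminal stage, together with any later session needed for source $2$, costs at least
\[
\min\Big\{4,\ 2+c_2+\frac1{R-1}\Big\}=R(1+c_2).
\]
A schedule that is awake at every $u_j$ and delivers source $2$ only at $u_m$ shows that
\[
\OPT\le1+c_2+\sum_{j<m}\min\{1,y_j\}+n\varepsilon+8w'n^2 .
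\]
Let $\delta=n/(2w)+R(n\varepsilon+8w'n^2)$. If a terminal stage occurs, then $R\,\OPT\le J+\delta$ and $J\ge1$. Otherwise $R\,\OPT\le J+4+\delta$ and $J\ge n$. Choose $n$ large, and then choose $w,w',\varepsilon$ to make $\delta$ small.
\end{IEEEproof}

By (a), and by (b) as $w\to\infty$, the constants in Theorems~\ref{th:clip} and~\ref{th:thr} cannot be lowered. The hard input in (b) is a Poisson source of known rate. So in the setting of Theorem~\ref{th:clip}, the optimal randomized worst-case ratio is the same for arbitrary updates as for Poisson updates.

\subsection{Fixed Wake-up Time}\label{sec:lag}
Suppose that $L=2$ and that a wake-up takes a fixed time $\theta$, with total energy $K\ge P\theta$. Simulate any of the policies, and perform each session and delivery $\theta$ later. If a simulated sleep is shorter than $\theta$, the real server knows this in time and stays awake, at cost at most $P\theta\le K$. Hence the energy does not increase.

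The real AoS at time $t+\theta$ exceeds the simulated AoS at time $t$ by at most $\theta$. The upper bounds therefore hold with the policy's penalty evaluated at $(\Delta_i-\theta)^+$. For linear penalties, this adds at most $\theta\sum_iw_i$ to the long-run average cost.

\section{Numerical Results}
In this section, we compare the threshold policy with N-policy for a Poisson source of rate $\lambda$. The values are computed from closed forms in our instantaneous model, with $L=2$ and a linear penalty.

If $x\ge K/P$, the threshold policy sleeps immediately after each delivery. By the renewal reward theorem, its average power is $(K+c)/(x+1/\lambda)$ and its average AoS is $x^2/(2x+2/\lambda)$. N-policy without idling wakes at every $N$th update. Its average power is $(K+c)\lambda/N$ and its average AoS is $(N-1)/(2\lambda)$.

The two powers agree when $x=(N-1)/\lambda$. Provided that this value is at least $K/P$, the AoS of the threshold policy is $(N-1)/N$ times that of N-policy. Table~\ref{tab:num} shows the comparison for energies derived from the parameters of \cite{HG}, with $w$ chosen through (\ref{eq:closed}). In addition, N-policy with $N\ge2$ never delivers an isolated update, so it has no finite competitive ratio.

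\begin{table}[htbp]
\renewcommand\arraystretch{1.2}
\centering
\caption{Average AoS at Equal Power, with $\lambda=0.5$, $c=1$, $K=P=0.5$}
\label{tab:num}
\begin{tabular}{|c|c|c|c|c|}
\hline
Power & $N$ & AoS of N-policy & $x$ & AoS of threshold policy\\
\hline
$0.375$ & $2$ & $1.00$ & $2$ & $0.50$\\
\hline
$0.250$ & $3$ & $2.00$ & $4$ & $1.33$\\
\hline
$0.150$ & $5$ & $4.00$ & $8$ & $3.20$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We studied joint sleep and wake-up control for AoS under arbitrary updates, with instantaneous deliveries and wake-ups. With one sleep state and no delivery energy, staying awake is equivalent to clipping the penalty rate, which yields the optimal worst-case ratios $2$ and $e/(e-1)$ for any number of sources. For one source, the threshold $xf(x)=g(x)$ gives ratio $2$ with any delivery energy and any number of sleep states. For many sources with delivery energies, convex penalties and one sleep state, we have only placed the optimal deterministic ratio between $2.32$ and $4$. Closing this gap and treating random service times remain open.

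\begin{thebibliography}{99}
\bibitem{AoI} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \textit{Proc. IEEE INFOCOM}, 2012.
\bibitem{AoS} J. Zhong, R. D. Yates, and E. Soljanin, ``Two freshness metrics for local cache refresh,'' in \textit{Proc. IEEE ISIT}, 2018.
\bibitem{HG} J. Huang and J. Gong, ``Age-energy trade-off in status update system with wake-up control,'' arXiv:2305.07221, 2023.
\bibitem{GH} J. Gong and J. Huang, ``Age-energy analysis in multi-source systems with wake-up control and packet management,'' arXiv:2505.16073, 2025.
\bibitem{Xu} J. Xu, X. Wu, Q. Huang, and P. Sun, ``How should the server sleep? Age-energy tradeoff in sleep-wake server systems,'' arXiv:2204.12020, 2022.
\bibitem{TH} Y.-H. Tseng and Y.-P. Hsu, ``Online energy-efficient scheduling for timely information downloads in mobile networks,'' in \textit{Proc. IEEE ISIT}, 2019.
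\bibitem{SV} K. Saurav and R. Vaze, ``Online energy minimization under a peak age of information constraint,'' arXiv:2103.16425, 2021.
\bibitem{KMMO} A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, ``Competitive randomized algorithms for nonuniform problems,'' \textit{Algorithmica}, vol. 11, 1994.
\bibitem{ISG} S. Irani, S. Shukla, and R. Gupta, ``Online strategies for dynamic power management in systems with multiple power-saving states,'' \textit{ACM Trans. Embed. Comput. Syst.}, vol. 2, 2003.
\bibitem{DGS} D. R. Dooly, S. A. Goldman, and S. D. Scott, ``On-line analysis of the TCP acknowledgment delay problem,'' \textit{J. ACM}, vol. 48, 2001.
\bibitem{Seiden} S. S. Seiden, ``A guessing game and randomized online algorithms,'' in \textit{Proc. ACM STOC}, 2000.
\bibitem{KKR} A. R. Karlin, C. Kenyon, and D. Randall, ``Dynamic TCP acknowledgment and other stories about $e/(e-1)$,'' \textit{Algorithmica}, vol. 36, 2003.
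\bibitem{BKLMS} N. Buchbinder, T. Kimbrel, R. Levi, K. Makarychev, and M. Sviridenko, ``Online make-to-order joint replenishment model: Primal-dual competitive algorithms,'' \textit{Oper. Res.}, vol. 61, 2013.
\bibitem{BBCJS} M. Bienkowski, J. Byrka, M. Chrobak, {\L}. Je\.z, and J. Sgall, ``Better approximation bounds for the joint replenishment problem,'' arXiv:1307.2531, 2013.
\bibitem{Lam} T.-W. Lam, L.-K. Lee, H.-F. Ting, I. K. K. To, and P. W. H. Wong, ``Sleep with guilt and work faster to minimize flow plus energy,'' in \textit{Proc. ICALP}, 2009.
\bibitem{SG} A. Sehati and M. Ghaderi, ``Energy-delay tradeoff for request bundling on smartphones,'' in \textit{Proc. IEEE INFOCOM}, 2017.
\bibitem{BPU} S. Bhore, M. Paw{\l}owski, and S. W. Umboh, ``Online TCP acknowledgment under general delays,'' arXiv:2604.13428, 2026.
\end{thebibliography}

\end{document}
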